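# A short proof that correlated equilibria can be learned in games with compact sets of strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stoltz and Lugosi's theorem on the convergence of regret-minimizing play to the set of correlated equilibria is given a short proof. Regret matching is applied to a countable list of deviations of the form "near a given finite set, play a given point instead". Each round then requires only a fixed point in a polytope or, if players randomize, a stationary distribution of a finite Markov chain. One potential inequality yields both the deterministic and the randomized version of the theorem. The latter is obtained for all compact metric strategy sets.

## 1 Introduction

A correlated equilibrium, in the sense of Aumann [1], is a distribution of private recommendations that no player gains by disobeying. In finite games such equilibria can be learned: when each player keeps his internal regret small, the empirical distribution of play approaches the set of correlated equilibria (Foster and Vohra [5,6], Hart and Mas-Colell [7]).

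Stoltz and Lugosi [15, Theorems 6 and 7] extended this to continuous games on convex and compact subsets of normed spaces, where, following Hart and Schmeidler [8], every measurable departure from the recommendation is allowed. They keep one regret for each continuous self-map of the strategy set in a growing family. Finite families are treated with an infinite-dimensional fixed-point theorem, and countable ones with the doubling trick. Two constructions by partitions of unity then show that the continuous self-maps form a separable space and that they approximate the measurable ones. The randomized version adds a fixed point in a space of measures and a concentration inequality. Perchet [13, Theorem 4.2] obtains vanishing regret against continuous self-maps from infinite-dimensional approachability, after which the passage to measurable departures is still needed.

The purpose of this note is to prove both theorems without any space of self-maps. In a finite game it is enough to control the regrets for replacing one action by another. We do the same here, replacing the actions near a finite set by a single action. A mixture of $n$ such replacements moves every action towards $n$ fixed targets, so the fixed-point problem is finite-dimensional. Moreover, the replacements add up directly to the finitely valued measurable departures, so no continuous approximation of a departure has to be built. The resulting procedure has no learning rate and no restarts.

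The ingredients have known sources. The description of correlated equilibria by such inequalities is due to Stein, Parrilo and Ozdaglar [14, Corollary 2.14], who develop ideas of [8] and use it for computation. Lemma 5 is a countable form of one direction of their result, and is proved here in full. The quadratic potential and the use of stationary distributions come from Blackwell [3] and from [6,7]. Countably many regrets were combined by a weighted sum in Lehrer [11]. Kakade and Foster [10] and Foster and Hart [4] use continuous weights and Brouwer's theorem to remove randomization from calibrated forecasting. What is new, to our knowledge, is to run regret matching directly on the inequalities of [14], which makes the constructions listed above unnecessary.

Sections 2 and 3 contain the definitions and the statements. The proof consists of Section 4 and the short Appendix. Section 5 explains why Brouwer's theorem cannot be avoided in the deterministic case.

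## 2 Correlated equilibrium in compact games

There are $N$ players. Player $k$ has a non-empty compact metric space $S^k$ of strategies and a continuous payoff function $h^k$ on $S=S^1\times\dots\times S^N$. A profile is written $s=(s^k,s^{-k})$, with $s^{-k}\in S^{-k}=\prod_{i\ne k}S^i$. Let $\mathcal P(S)$ be the set of Borel probability measures on $S$, with the weak-$*$ topology, and write $\pi[g]=\int g\,\mathrm d\pi$.

A *departure* of player $k$ is a Borel map $\psi:S^k\to S^k$. Its gain is the function
$$g^k_\psi(s)=h^k\big(\psi(s^k),s^{-k}\big)-h^k(s).$$

**Definition 1** *A distribution $\pi\in\mathcal P(S)$ is a* correlated equilibrium *if $\pi[g^k_\psi]\le0$ for every player $k$ and each of his departures $\psi$. The set of correlated equilibria is denoted by $\Pi$.*

These are the $(\mathcal L^0(S^k))_{1\le k\le N}$-correlated equilibria of [15].

## 3 Internal regret and convergence of repeated play

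### 3.1 Internal regret

The game is repeated, and $s_t$ denotes the profile of round $t$. Each player knows his own payoff function and the past profiles. When he randomizes, his draw is independent of the opponents' current choice, given the past. The empirical distribution after $n$ rounds is
$$\pi_n=\frac1n\sum_{t=1}^n\delta_{s_t},$$
and $\pi_n[g^k_\psi]$ is the average *internal regret* of player $k$ with respect to $\psi$.

A deterministic strategy of player $k$ *minimizes internal regret* if, for every continuous departure $\psi$,
$$\limsup_{n\to\infty}\ \sup_{s_1^{-k},\dots,s_n^{-k}}\pi_n[g^k_\psi]\le0 .$$
A randomized strategy does so if, against any strategies of the opponents, with probability one, $\limsup_n\pi_n[g^k_\psi]\le0$ for all continuous $\psi$. As in the proofs of [15], regret refers to continuous departures and equilibrium to all measurable ones. Section 5 shows that for deterministic strategies this distinction is forced.

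### 3.2 The convergence theorems

Convergence of $\pi_n$ to $\Pi$ means that the distance from $\pi_n$ to $\Pi$ tends to zero, in a metric for the weak-$*$ topology.

**Theorem 2 (Main result; [15, Theorem 6])** *Let each $S^k$ be a convex and compact subset of a normed space, and let each $h^k$ be continuous on $S$ and concave in $s^k$. Every player has a deterministic strategy, not depending on the others' payoff functions, that minimizes internal regret. When all players use these strategies, $\pi_n$ converges to $\Pi$.*

**Theorem 3 (Randomized version; [15, Theorem 7])** *Let each $S^k$ be a compact metric space, and let each $h^k$ be continuous on $S$. Every player has a randomized strategy, not depending on the others' payoff functions, that minimizes internal regret. When all players use these strategies, $\pi_n$ converges to $\Pi$ almost surely.*

**Remark 4** In [15], Theorem 3 is stated for convex and compact subsets of normed spaces. The strategy below uses no linear structure, and draws from a finite set in each round.

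### 3.3 Some standard facts

Apart from elementary integration theory, we use the following textbook results. For the first two, see [2].

(a) If $S$ is a compact metric space, then $\mathcal P(S)$ is compact and metrizable.

(b) If $\mu$ is a Borel probability measure on a metric space, every Borel set $B$ contains closed sets $K$ with $\mu(B\setminus K)$ arbitrarily small.

(c) (Brouwer) A continuous map of the convex hull of a non-empty finite set into itself has a fixed point.

(d) If $Q$ is a finite stochastic matrix and $q$ is a probability vector, then $\frac1m\sum_{i<m}qQ^i$ converges to a probability vector $p$ with $pQ=p$.

Fact (c) is needed only for Theorem 2, and fact (d) only for Theorem 3.

## 4 A regret-minimizing procedure

Fix a player $k$. Write $X=S^k$, with metric $d$, and write profiles as $(x,y)$, with $x\in X$ and $y\in S^{-k}$. We drop the index $k$ from $h^k$ and $g^k_\psi$. After a positive affine change of the payoff, we may assume $0\le h\le1$. Put $u^+=\max(u,0)$.

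### 4.1 A countable class of switches

Fix a countable dense set $D\subset X$. A *switch* consists of a *target* $a\in D$ and a *window*
$$f(x)=\big(1-m\,d(x,E)\big)^+,$$
where $m\ge1$ is an integer and $E\subset D$ is finite and non-empty. It stands for the instruction "instead of $x$, play $a$ with probability $f(x)$".

There are countably many switches. List them as $(f_j,a_j)_{j\ge1}$, with repetitions allowed, and set
$$r_j(x,y)=f_j(x)\big(h(a_j,y)-h(x,y)\big),\qquad R_{j,n}=\sum_{t=1}^n r_j(s_t),\qquad R_{j,0}=0 .$$
Each $r_j$ is continuous and satisfies $|r_j|\le1$. The next lemma, proved in the Appendix, says that no other regrets need to be controlled.

**Lemma 5** *If $\pi\in\mathcal P(S)$ satisfies $\pi[r_j]\le0$ for all $j$, then $\pi[g_\psi]\le0$ for every Borel map $\psi:X\to X$.*

### 4.2 Blackwell's condition

In round $n$ the player gives the first $n$ switches the weights
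$$w_j=\frac{2^{-j}R_{j,n-1}^+}{n},\qquad j=1,\dots,n .$$
These sum to at most $1$. Hence, for each $x\in X$,
$$Q_x=\Big(1-\sum_{j\le n}w_jf_j(x)\Big)\delta_x+\sum_{j\le n}w_jf_j(x)\,\delta_{a_j}$$
is a probability distribution on $\{x,a_1,\dots,a_n\}$. The weighted regret is exactly the gain from replacing $x$ by a draw from $Q_x$:
$$\sum_{j\le n}w_j\,r_j(x,y)=Q_x[h(\cdot,y)]-h(x,y).\tag{1}$$

*Deterministic rule* (assumptions of Theorem 2). The mean of $Q_x$ is
$$T(x)=x+\sum_{j\le n}w_jf_j(x)(a_j-x).$$
The map $T$ is continuous and sends the convex hull of $a_1,\dots,a_n$ into itself. The player plays a fixed point $x_n$ of $T$, which exists by (c). By concavity, $Q_{x_n}[h(\cdot,y)]\le h(T(x_n),y)=h(x_n,y)$, so (1) gives
$$\sum_{j\le n}w_j\,r_j(x_n,y)\le0\qquad\text{for all }y.\tag{2}$$

*Randomized rule* (assumptions of Theorem 3). The distributions $Q_x$, for $x$ in the finite set $\{a_1,\dots,a_n\}$, are the rows of a stochastic matrix $Q$ on that set. The player draws $x_n$ from the stationary distribution $p_n$ given by (d) with $q=\delta_{a_1}$. As a pointwise limit of continuous functions, $p_n$ is a Borel function of the past. Averaging (1) and using $p_nQ=p_n$ gives
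$$\sum_x p_n(x)\sum_{j\le n}w_j\,r_j(x,y)=0\qquad\text{for all }y.\tag{3}$$

### 4.3 The regret bound

**Lemma 6** *Whatever the opponents do, the deterministic rule ensures that $\pi_n[r_j]\le\sqrt{2^{j+1}/n}$ for all $j$ and $n$. The randomized rule ensures that, almost surely, $\limsup_n\pi_n[r_j]\le0$ for all $j$.*

**Proof** Let $\Phi_n=\sum_{j\ge1}2^{-j}(R_{j,n}^+)^2$, so that $\Phi_0=0$. Since $\big((R+r)^+\big)^2\le(R^++r)^2$ for all real $R$ and $r$,
$$\Phi_n-\Phi_{n-1}\ \le\ 1+2\sum_{j\ge1}2^{-j}R_{j,n-1}^+\,r_j(s_n)\ \le\ 2+2n\sum_{j\le n}w_j\,r_j(s_n).$$
In the second step, the terms with $j>n$ contribute at most $2(n-1)2^{-n}\le1$.

Under the deterministic rule the last sum is non-positive by (2). Therefore $2^{-j}(R_{j,n}^+)^2\le\Phi_n\le2n$, which is the first claim because $R_{j,n}=n\pi_n[r_j]$.

Under the randomized rule, $x_n$ has law $p_n$ given the past and the opponents' current choice. The last sum thus has mean zero by (3), and $\mathbb E\,\Phi_n\le2n$. Consequently,
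$$\mathbb E\sum_{m\ge1}\Big(\frac{R^+_{j,m^2}}{m^2}\Big)^2\le2^{j+1}\sum_{m\ge1}\frac1{m^2}<\infty .$$
So, almost surely, $R^+_{j,m^2}/m^2\to0$ for all $j$. The second claim follows, since $R_{j,n}\le R_{j,m^2}+2m$ whenever $m^2\le n<(m+1)^2$. □

### 4.4 Proof of Theorems 2 and 3

The $r_j$ are continuous, so Lemma 5 has the following consequence.

$(*)$ *If a sequence $(\mu_n)$ in $\mathcal P(S)$ satisfies $\limsup_n\mu_n[r_j]\le0$ for all $j$, then each of its cluster points $\pi$ satisfies $\pi[g_\psi]\le0$ for every Borel departure $\psi$.*

*Convergence.* Let every player follow his rule. By Lemma 6, $(*)$ applies to $(\pi_n)$ for every player, outside a single null event in the randomized case. All cluster points of $(\pi_n)$ therefore lie in $\Pi$. By (a), every subsequence of $(\pi_n)$ has a cluster point, so no subsequence stays at a positive distance from $\Pi$. Thus $\pi_n$ converges to $\Pi$.

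*Regret.* Let player $k$ follow his rule against arbitrary opponents, and let $\psi$ be continuous. In the randomized case take $\mu_n=\pi_n$, outside the null event of Lemma 6, which does not depend on $\psi$. In the deterministic case choose, for each $n$, opponents' moves that bring $\pi_n[g_\psi]$ within $1/n$ of its supremum, and let $\mu_n$ be the resulting empirical distribution. In both cases $(*)$ applies, by Lemma 6.

By (a), there is a subsequence along which $\mu_n[g_\psi]$ tends to its upper limit and $\mu_n$ tends to some $\pi$. As $g_\psi$ is continuous, $\limsup_n\mu_n[g_\psi]=\pi[g_\psi]\le0$. □

## 5 A note on fixed points

Brouwer's theorem is the deepest tool used above, and it is itself an immediate consequence of Theorem 2. The argument is that of Hazan and Kale [9].

Let two players share a convex and compact strategy set $X$, with $h^1(x,y)=-\|x-y\|$ and $h^2=0$. Fix a departure $\psi$ and a deterministic strategy of player 1. Since $x_t$ is determined by the past, the moves $y_t=\psi(x_t)$ form an admissible sequence for the opponent. Against it, the average regret equals
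$$\frac1n\sum_{t=1}^n\|x_t-\psi(x_t)\| .\tag{4}$$
If $\psi$ is continuous and the strategy minimizes internal regret, then (4) tends to zero, and $\psi$ has a fixed point by compactness.

Now take $X=[0,1]$ and let $\psi$ be the indicator of $[0,1/2)$, in the manner of Oakes' example [12] for calibration. Then (4) is at least $1/2$ for every deterministic strategy. Hence the regret guarantee of Theorem 2 cannot be extended to all measurable departures, even though the limiting distributions withstand all of them.

## Appendix

### Proof of Lemma 5

Let $\mu$ be the marginal of $\pi$ on $X$. For $a\in D$ and a Borel set $B\subset X$, put
$$\nu_a(B)=\int\mathbf 1_B(x)\big(h(a,y)-h(x,y)\big)\,\mathrm d\pi(x,y).$$

Let $K\subset X$ be closed and non-empty. Cover it by finitely many open balls of radius $m^{-2}$, each centered in $D$ and meeting $K$, and let $E_m$ be the set of centers. The window $(1-m\,d(x,E_m))^+$ is at least $1-1/m$ on $K$. At a point $x\notin K$ it vanishes for large $m$, because $d(x,E_m)\ge d(x,K)-m^{-2}$. These windows thus converge pointwise to $\mathbf 1_K$, and the hypothesis gives $\nu_a(K)\le0$ by dominated convergence.

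For a Borel set $B$ and a closed set $K\subset B$, it follows that $\nu_a(B)\le\nu_a(B\setminus K)\le\mu(B\setminus K)$. By (b), $\nu_a(B)\le0$.

Finally, let $\psi$ be Borel, and list $D$ as $z_1,z_2,\dots$. Let $\psi_m(x)$ be the point nearest to $\psi(x)$ among $z_1,\dots,z_m$, with ties broken by the smallest index. Then $\psi_m$ is Borel and takes finitely many values, so
$$\pi[g_{\psi_m}]=\sum_{a\in\psi_m(X)}\nu_a\big(\{\psi_m=a\}\big)\le0 .$$
Since $\psi_m\to\psi$ pointwise and $h$ is continuous, dominated convergence gives $\pi[g_\psi]\le0$. □
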